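\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\oF}{\overline{F}}
\newcommand{\oG}{\overline{G}}
\newcommand{\oH}{\overline{H}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\newcommand{\oP}{o_{\mathbb{P}}}
\begin{document}

\begin{center}
{\Large\textbf{Exact rate of normal approximation for the estimated mean of a heavy-tailed distribution under random censoring}}\bigskip
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

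\noindent\textbf{Abstract}\medskip

\noindent Soltane, Meraghni and Necir [arXiv:1507.03178] estimate a heavy-tailed mean from censored data by attaching a Pareto tail to the Kaplan--Meier curve, and prove a central limit theorem for a restricted range of tail indices. We establish a finite-sample Berry--Esseen inequality for the studentized estimator. It holds for every tail index below one, with a constant that is the same for all continuous censoring distributions. For regularly varying censoring we obtain an explicit Edgeworth expansion. The expansion gives the exact rate of convergence throughout their range and leads to second-order accurate confidence bounds.\medskip

\noindent\textbf{Keywords:} Berry--Esseen inequality; Edgeworth expansion; Heavy tails; Kaplan--Meier estimator; Random censoring.\medskip

\noindent\textbf{AMS 2020 Subject Classification:} 62G32; 62N02; 62E20; 60F05.

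\section{\textbf{Introduction}}

\noindent Consider two independent non-negative random variables (rv's) $X$ and $Y$ with continuous distribution functions $F$ and $G$. The data are $n$ independent copies $(Z_i,\delta_i)$ of $Z:=\min(X,Y)$ and $\delta:=\mathbf 1\{X\le Y\}$. We allow $Y$ to take the value $\infty$, so complete data are included. A bar denotes a survival function, and that of $Z$ is $\oH=\oF\,\oG$. We always assume that
\begin{equation}\label{RVF}
\lim_{t\to\infty}\oF(tx)/\oF(t)=x^{-1/\gamma_1},\quad x>0,\quad\text{with }0<\gamma_1<1,
\end{equation}
so that $\mu:=\E[X]$ is finite. Some of our results also use the condition
\begin{equation}\label{RVG}
\lim_{t\to\infty}\oG(tx)/\oG(t)=x^{-1/\gamma_2},\quad x>0,\quad\text{with }0<\gamma_2\le\infty.
\end{equation}
In that case we put $1/\gamma:=1/\gamma_1+1/\gamma_2$, $p:=\gamma/\gamma_1$ and $\beta:=p(1-\gamma_1)$.

Write $Z_{1:n}\le\dots\le Z_{n:n}$ for the ordered observations and $\delta_{[i:n]}$ for the indicator attached to $Z_{i:n}$. The estimator of \cite{KM58} is
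\[
\oF_n(t):=\prod_{Z_{i:n}\le t}\Big(1-\frac{\delta_{[i:n]}}{n-i+1}\Big),\quad t<Z_{n:n}.
\]
The central limit theorem of \cite{S95} for the corresponding mean requires integrability conditions that fail in the range
\[
\mathcal R:=\Big\{\frac{\gamma_2}{1+2\gamma_2}<\gamma_1<1\Big\}=\{0<\beta<1/2\}.
\]
For this range, \cite{SMN15} adapted to censored data an estimator due to \cite{P01}. Given $1\le k<n$, set $u:=Z_{n-k:n}$ and $h:=H^{-1}(1-k/n)$. Following \cite{EFG08}, estimate $p$ and $\gamma_1$ by
\[
\wh p:=\frac1k\sum_{i=1}^k\delta_{[n-i+1:n]}\quad\text{and}\quad
\wh\gamma_1:=\frac1{k\wh p}\sum_{i=1}^k\log\frac{Z_{n-i+1:n}}{u}.
\]
In the integral form used in their proof, the estimator of $\mu$ is $\wh\mu:=\wh\varphi(0)$, where
\[
\wh\varphi(t):=\int_t^u\oF_n(x)\,dx+\frac{\wh\gamma_1}{1-\wh\gamma_1}\,u\oF_n(u),\quad0\le t\le u.
\]
Their main theorem states that
\begin{equation}\label{SMN}
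\frac{\sqrt k\,(\wh\mu-\mu)}{u\oF_n(u)}\overset{d}{\to}\mathcal N(m,\sigma^2).
\end{equation}
It assumes $(\gamma_1,\gamma_2)\in\mathcal R$, second-order regular variation of both tails, a bias condition on $k$, and $\sqrt k\,h\oF(h)\to\infty$. The variance $\sigma^2$ is not evaluated and no rate is given. The accuracy of the approximation is a practical concern, since many coverage probabilities reported in that paper are far below the nominal level.

Later work on censored extremes gives first-order limit theorems for other tail statistics; see \cite{BWW19}, \cite{BR23} and \cite{NGM26}. For complete data, the empirical likelihood method of \cite{P04} and the bias-reduced mean of \cite{BMNY12} also rest on first-order theory. The closest higher-order results concern the separate ingredients of $\wh\mu$. \cite{CP01} and \cite{HS07} use Edgeworth expansions to study intervals based on Hill's estimator, and \cite{GH11} give Berry--Esseen bounds and expansions for slightly trimmed sums, all without censoring. \cite{CL96} expand the law of the studentized Kaplan--Meier estimator. To our knowledge no rate is available for $\wh\mu$, even for complete data.

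We study the statistic
\[
T_n:=\frac{\wh\mu-\mu}{\sqrt{\wh V}},\quad\text{where}\quad
\wh V:=\sum_{i=1}^{n-k}\frac{\delta_{[i:n]}\,\wh\varphi(Z_{i:n})^2}{(n-i)^2}+\frac{\wh\varphi(u)^2}{(1-\wh\gamma_1)^2\,k\wh p}
\]
is a Greenwood-type sum plus a term for the fitted tail. We set $T_n:=+\infty$ if $\wh p=0$ or $\wh\gamma_1\ge1$.

Our method is to condition on the data up to $u$. The $k$ remaining observations then act as a nearly Gaussian smoother, so only smooth functions of the Kaplan--Meier part have to be expanded. That part is a martingale \citep{G83}. We treat it by Gaussian smoothing in the manner of \cite{B82}; expansions of smooth functions of martingales go back to \cite{M93}.

Section \ref{sec2} contains the statements and Section \ref{sec3} evaluates the expansion numerically. The proofs are in Section \ref{sec4}, with the auxiliary results deferred to the Appendix.

\section{\textbf{Main results}}\label{sec2}

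\noindent The first theorem needs no second-order condition and no tail condition on $G$. Put $p(t):=\PP(\delta=1\mid Z>t)$, $p_n:=p(h)$ and
\[
\omega(t):=\sup_{s\ge t}\ \sup_{1\le x\le e}\Big|\log\frac{x^{1/\gamma_1}\oF(sx)}{\oF(s)}\Big|.
\]
By \eqref{RVF}, $\omega(t)\to0$ as $t\to\infty$. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{T1}
Assume \eqref{RVF}. There is a constant $C$, depending only on $F$, such that for every continuous $G$ and all $1\le k<n$,
\[
\sup_{x\in\mathbb R}\big|\PP(T_n\le x)-\Phi(x)\big|\le C\Big(\frac1{p_n\sqrt k}+\sqrt{\frac k{p_n}}\;\omega(h/2)\Big).
\]
\end{theorem}

\begin{remark}
For convergence uniformly in $G$, the requirement $p_n\sqrt k\to\infty$ cannot be weakened. Let $F$ be Pareto, $k\to\infty$, $k/n\to0$ and $b>0$. Choose $t$ with $n\oF(t)=k-b\sqrt k$, and let $G$ be uniform on an interval $[t,t']$ of $F$-measure $o(1/n)$. Then $\omega(h/2)=0$ eventually and $p_n\sqrt k\to b$. However, $\PP(\wh p=0)\to1-\Phi(b)>0$, by the central limit theorem for the number of observations above $t$.
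\end{remark}

To identify the leading error we use the second-order condition on $F$: for some $\tau_1<0$ and some function $A_1\to0$ of eventually constant sign,
\begin{equation}\label{SO}
\lim_{t\to\infty}\frac{\oF(tx)/\oF(t)-x^{-1/\gamma_1}}{A_1(t)}=x^{-1/\gamma_1}\frac{x^{\tau_1/\gamma_1}-1}{\gamma_1\tau_1},\quad x>0.
\end{equation}
The convergence is then locally uniform, and $|A_1|$ is regularly varying with index $\tau_1/\gamma_1$ \citep[Section 2.3 and Appendix B]{dHF06}. The term of order $k^{-1/2}$ also involves a local condition on $G$:
\begin{equation}\label{loc}
\sqrt k\Big(\frac{\oG(h+ht_n/\sqrt k)}{\oG(h)}-1\Big)+\frac{t_n}{\gamma_2}\to0\quad\text{for every bounded sequence }t_n.
\end{equation}
It holds if $G$ is absolutely continuous with $tG'(t)/\oG(t)\to1/\gamma_2$. It also holds if $G$ satisfies the analogue of \eqref{SO} with $\sqrt kA_2(h)=O(1)$.

For $\beta<1/2$ define
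\[
\varsigma^2:=\frac p{1-2\beta}+\frac p{\beta^2},\qquad J:=\frac1{\beta^3}+\frac1{2-3\beta},\qquad
a_0:=\frac{-\tau_1\sqrt{p(1-2\beta)}}{\gamma_1(1-p\tau_1)(1-\gamma_1-\tau_1)},
\]
\begin{align*}
a_1&:=\frac1{\varsigma^3}\Big\{p^2\Big(\frac1{2\beta^3}+\frac3{2(2-3\beta)}-\frac1{\beta(1-2\beta)}\Big)-\frac{pJ}6\Big\},\\
a_2&:=\frac1{\varsigma^3}\Big\{p^2\Big(\frac1{\beta^4}+\frac{2-\beta}{\beta^2(2-3\beta)}\Big)-\frac{pJ}3\Big\}.
\end{align*}
For $\beta\ge1/2$ put $a_0=a_1=a_2:=0$. All three coefficients are continuous at $\beta=1/2$.

\begin{theorem}\label{T2}
Assume \eqref{RVG} and \eqref{SO}, with $0<\gamma_1<1$. Let $k\to\infty$, $k/n\to0$ and $\lambda_n:=\sqrt kA_1(h)=O(1)$. Then, uniformly in $x\in\mathbb R$,
\begin{equation}\label{first}
\PP(T_n\le x)=\Phi(x-a_0\lambda_n)+O(k^{-1/2})+o(|\lambda_n|).
\end{equation}
If in addition \eqref{loc} holds, or if $\beta\ge1/2$, then, uniformly in $x\in\mathbb R$,
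\begin{equation}\label{edge}
\PP(T_n\le x)=\Phi(x-a_0\lambda_n)+\frac{a_1+a_2x^2}{\sqrt k}\,\Phi'(x)+o\big(k^{-1/2}+|\lambda_n|\big).
\end{equation}
\end{theorem}

\begin{remark}
In $\mathcal R$, the proof shows that $(k\wh V)^{1/2}/(u\oF_n(u))\to\varsigma\gamma_1/(1-\gamma_1)$ in probability. If $\lambda_n\to\lambda$, then \eqref{first} therefore contains \eqref{SMN}, with
\[
\sigma^2=\frac{\gamma_1^2(1-\beta)^2}{p(1-\gamma_1)^4(1-2\beta)}\quad\text{and}\quad m=a_0\lambda\sigma.
\]
Neither the second-order condition on $G$ nor the condition $\sqrt k\,h\oF(h)\to\infty$ is needed. The latter is incompatible with $\lambda_n=O(1)$ when $\tau_1>\gamma_1-1$, because then $|A_1(h)|/(h\oF(h))\to\infty$.
\end{remark}

The expansion gives the exact rate, and it can be inverted as in \cite{H83}. Let $\wh a_1,\wh a_2$ be the values of $a_1,a_2$ at $(p,\beta)=(\wh p,\wh p(1-\wh\gamma_1))$.

\begin{corollary}\label{C1}
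Assume the conditions of \eqref{edge}.

(i) If $\lambda_n\to0$, then $\sup_x|\PP(T_n\le x)-\Phi(x)|$ has exact order $k^{-1/2}+|\lambda_n|$ at every point of $\mathcal R$, and smaller order outside $\mathcal R$.

(ii) If $kA_1(h)\to0$, then for every $z\in\mathbb R$,
\[
\PP\Big(\mu\ge\wh\mu-\Big(z-\frac{\wh a_1+\wh a_2z^2}{\sqrt k}\Big)\sqrt{\wh V}\Big)=\Phi(z)+o(k^{-1/2}).
\]
\end{corollary}

Under \eqref{RVG} and \eqref{SO} we have $p_n\to p$ and $\omega(h/2)=O(|A_1(h)|)$. Part (i) thus shows that the order in Theorem \ref{T1} is attained throughout $\mathcal R$. We do not determine the exact order outside $\mathcal R$. To use (ii), one does not need to know whether the indices belong to $\mathcal R$.

\section{\textbf{Numerical illustration}}\label{sec3}

\noindent The table gives the coefficients for four of the pairs $(\gamma_1,p)$ considered by \cite{SMN15}. Its last column is the right-hand side of \eqref{edge}, without remainder, at $x=-1.645$, $k=100$ and $\lambda_n=0$. This approximates the probability that the nominal $95\%$ upper bound $\wh\mu+1.645\,\wh V^{1/2}$ falls below $\mu$. The entries come from the formulas, not from simulation.

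\begin{center}
\begin{tabular}{cccrcc}\hline
$\gamma_1$&$p$&$\beta$&$a_1$&$a_2$&error probability\\\hline
$0.3$&$0.6$&$0.42$&$-0.19$&$0.68$&$0.067$\\
$0.3$&$0.4$&$0.28$&$-0.04$&$1.55$&$0.093$\\
$0.5$&$0.6$&$0.30$&$0.02$&$1.84$&$0.102$\\
$0.5$&$0.4$&$0.20$&$0.01$&$2.54$&$0.121$\\\hline
\end{tabular}
\end{center}

\noindent Even without extrapolation bias, the correction can exceed the nominal error of $0.05$. In these examples it grows with the tail index and with the amount of censoring.

\section{\textbf{Proofs}}\label{sec4}

\noindent We first set up the notation common to both theorems. Put
\[
\kappa:=1-\gamma_1,\quad\omega:=\omega(h/2),\quad\eps:=1/(p_n\sqrt k),\quad\nu:=\omega\sqrt{k/p_n}.
\]
We assume that $\nu$ is bounded by a fixed $\nu_0$ and that $\eps$ is sufficiently small. Theorem \ref{T1} is trivial otherwise, and in Theorem \ref{T2} this holds for large $n$. Note that $k^{-1/2}\le\eps$, $\omega\le\nu_0k^{-1/2}$ and $\omega/p_n\le\eps\nu$. Constants depend only on $F$, $\nu_0$ and the order $q$ of a moment. Where \eqref{RVG} is assumed, they may also depend on $G$.

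An event is \emph{negligible} if its probability is at most $C_q\eps^q$ for every $q$. We write $U=O_*(a)$ if, off a negligible event, $U$ equals a rv whose $L^q$ norm is at most $C_qa$ for every $q$. These symbols can be added and multiplied. By Markov's inequality, $U=O_*(a)$ implies $|U|\le a\eps^{-b}$ off a negligible event, for each $b>0$. In particular, Taylor's formula applies to $O_*(\eps)$ arguments. A bounded rv that is $O_*(\eps)$ has expectation $O(\eps)$.

Let $\Lambda:=-\log\oF$, $\varphi(t):=\int_t^\infty\oF(x)dx$ and $\ell:=n\oH$, so that $\ell(h)=k$. Choose $h'$ with $\ell(h')=2k/3$. For $t\le h'$ define
\[
v(t):=\int_0^t\frac{\varphi^2}{\ell}\,d\Lambda,\qquad c(t):=\int_0^t\frac\varphi\ell\,d\Lambda,
\]
and set
\[
j_n:=\frac{\varphi(h)}k,\quad s_n:=\frac{\varphi(h)}{\kappa\sqrt{kp_n}},\quad\sigma_n^2:=v(h)+s_n^2,\quad w:=\frac{s_n}{\sigma_n}.
\]
Then $\sqrt k\,j_n\le s_n\le\sigma_n$.

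\medskip\noindent\emph{Below the threshold.} Let $N(t):=\#\{i:Z_i\le t,\delta_i=1\}$ and $R(t):=\#\{i:Z_i\ge t\}$. In the filtration $(\mathcal F_t)$ of the observations, $u$ is a stopping time, and $M:=N-\int_0^\cdot R\,d\Lambda$ is a martingale with predictable variation $\int_0^\cdot R\,d\Lambda$. The ratio $\rho:=\oF_n/\oF$ satisfies
\[
\rho(t)=1-\int_0^t\frac{\rho_-}R\,dM,\quad t\le u,
\]
where $\rho_-$ is the left limit \citep{G83}. The process $L(t):=R(t+)/\ell(t)-1$ is also a martingale on $[0,h']$. Put
\[
\theta:=u\wedge h'\wedge\inf\{t:|L(t)|+|\rho(t)-1|\ge1/4\},\qquad
\zeta(t):=\sup_{s\le t\wedge\theta}\big(|L(s)|+|\rho(s)-1|\big).
\]
On $(0,\theta]$, both $R/\ell$ and $\rho_-$ lie in $[3/4,5/4]$. With $K:=\varphi\rho_-/R$, define
\[
B_t:=-\int_0^{t\wedge\theta}K\,dM,\quad\langle B\rangle_t=\int_0^{t\wedge\theta}K^2R\,d\Lambda,\quad I_t:=\int_0^{t\wedge\theta}\frac{K}{R-1}\,dN,\quad B:=B_\theta,
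\]
\[
\Gamma_0:=\langle B\rangle_\theta-v(h),\qquad
\Gamma:=\Gamma_0+\int_0^\theta K^2dM+2\int_0^\theta(B-B_t)\,dI_t.
\]
All these quantities are $\mathcal F_u$-measurable.

\medskip\noindent\emph{Above the threshold.} Given $\mathcal F_u$, the $k$ pairs with $Z_i>u$ are independent, with the law of $(Z,\delta)$ given $Z>t$, taken at $t=u$. Let $d:=kp(u)$ and
\begin{equation}\label{S}
S:=\frac1{\sqrt d}\sum_{Z_i>u}\big(\Lambda(Z_i)-\Lambda(u)-\delta_i\big),\qquad
S':=\frac1{\sqrt d}\sum_{Z_i>u}\big(\delta_i-p(u)\big).
\end{equation}
The departure from a Pareto tail is measured by $\varrho_t(z):=\gamma_1^{-1}\log(z/t)-\Lambda(z)+\Lambda(t)$. Cutting $[t,z]$ into intervals of ratio at most $e$ gives
\begin{equation}\label{varrho}
|\varrho_t(z)|\le\omega\,(1+\log(z/t)),\quad z\ge t\ge h/2.
\end{equation}
The bias of $T_n$ will be $\Delta:=w\sqrt{kp_n}\,(\eta'-\kappa\chi)$, where
\[
\eta':=\frac1{k\wh p}\sum_{Z_i>u}\varrho_u(Z_i),\qquad
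\chi:=\frac\kappa{\gamma_1}\int_1^\infty z^{-1/\gamma_1}\big(e^{\varrho_u(uz)}-1\big)dz.
\]
Finally, put $\Pi:=\rho(u)\varphi(u)/(\kappa s_n\sqrt d)-1$, $W:=B/\sigma_n+wS$ and
\begin{align*}
U_1&:=\Pi+\frac{\gamma_1S/\kappa-S'}{\sqrt{kp_n}},\\
U_2&:=\frac{\Gamma+2c(h)s_nS}{\sigma_n^2}+w^2\Big(2\Pi+\frac{2(1+\gamma_1)S/\kappa-S'}{\sqrt{kp_n}}\Big),\\
T_n^0&:=W+wSU_1-\tfrac12WU_2.
\end{align*}
These are well defined off a negligible event. Proposition \ref{P1} shows that, off a negligible event,
\begin{equation}\label{red}
|T_n-T_n^0-\Delta|\le\sqrt\eps\,(\eps+\nu)\quad\text{and}\quad|\Delta|\le C\nu.
\end{equation}

\subsection{Proof of Theorem \ref{T1}}

By \eqref{red}, it suffices to prove that
\begin{equation}\label{BE0}
\sup_x|\PP(T_n^0\le x)-\Phi(x)|\le C\eps.
\end{equation}
Both $U_1$ and $U_2/w$ are affine in $(S,S')$. Their coefficients are $\mathcal F_u$-measurable, and they are $O_*(\eps)$ by Lemmas \ref{L1} and \ref{L2}, since $j_n/s_n\le\eps$. Hence
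\begin{equation}\label{poly}
T_n^0=B/\sigma_n+w\{S+\eps Q(S,S')\},
\end{equation}
where $Q$ is a polynomial of degree at most two whose coefficients are $\mathcal F_u$-measurable and $O_*(1)$. Fix $x$ and put
\[
g(a,y):=\Phi\Big(\frac{x\sigma_n-y}{\sqrt{\sigma_n^2-a}}\Big),\quad0\le a\le\sigma_n^2-s_n^2/2.
\]
Lemma \ref{L3}(i), applied conditionally on $\mathcal F_u$, gives
\begin{equation}\label{err1}
\PP(T_n^0\le x)=\E g(v(h),B)+O(\eps).
\end{equation}
We have $|\partial_ag|\le C/s_n^2$ and, by Lemma \ref{L2}, $v(\theta)-v(h)=O_*(s_n^2k^{-1/2})$. Therefore
\begin{equation}\label{err2}
\E g(v(h),B)=\E g(v(\theta),B)+O(\eps).
\end{equation}

The function $g$ solves $\partial_ag+\frac12\partial_y^2g=0$. Let $\vartheta\le\theta$ be a stopping time, and let $V$ be a continuous, adapted, non-decreasing process with $V_0=0$ and $V_\vartheta\le\sigma_n^2-s_n^2/2$. The change of variables formula for processes of finite variation yields
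\begin{equation}\label{ito}
\begin{split}
\E g(V_\vartheta,B_\vartheta)-g(0,0)={}&\E\int_0^\vartheta\big\{g(V,B_--K)-g(V,B_-)+K\partial_yg(V,B_-)\big\}R\,d\Lambda\\
&-\frac12\E\int_0^\vartheta\partial_y^2g(V,B_-)\,dV.
\end{split}
\end{equation}
Take $V=v$ and $\vartheta=\theta$, as Lemma \ref{L1}(ii) allows. On $(0,\theta]$ that lemma gives
\[
\frac{|K^2R-\varphi^2/\ell|}{\sigma_n^2-v}\le C\zeta,\qquad
\frac{K^3R}{(\sigma_n^2-v)^{3/2}}+\frac K{(\sigma_n^2-v)^{1/2}}\le C\ell^{-1/2}.
\]
Put $\Upsilon_t:=(x\sigma_n-B_{t-})/(\sigma_n^2-v(t))^{1/2}$. We expand the braces in \eqref{ito} to second order and use $|\Phi''(z)|+|\Phi'''(z)|\le Ce^{-|z|}$. This gives
\begin{equation}\label{err3}
|\E g(v(\theta),B)-\Phi(x)|\le C\,\E\int_0^\theta e^{-|\Upsilon_t|}\big(\zeta(t)+\ell(t)^{-1/2}\big)d\Lambda(t).
\end{equation}
By Lemma \ref{L2}(i) and \eqref{dL}, the right-hand side is at most $C\int_0^{h'}\ell^{-1/2}d\Lambda\le Ck^{-1/2}$. Together with \eqref{err1} and \eqref{err2}, this proves \eqref{BE0}.\hfill$\Box$

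\subsection{Proof of Theorem \ref{T2}}

Lemma \ref{L3}(ii) gives $p_n\to p$, so $\eps$ has exact order $k^{-1/2}$. By \eqref{SO}, $\omega(t)=O(|A_1(t)|)$, so $\nu=O(|\lambda_n|)$.

\medskip\noindent\emph{Step 1: deterministic limits.} We have $\Lambda(tz)-\Lambda(t)\to\gamma_1^{-1}\log z$. The uniform convergence theorem and Potter's bounds then give Karamata's theorem in the following form: if $f$ is locally bounded and regularly varying with index $b/\gamma>0$, then $\int_0^tf\,d\Lambda\sim pf(t)/b$. The indices of $\varphi$ and $\oH$ are $-\beta/\gamma$ and $-1/\gamma$.

Put $e_n:=\varphi(h)/\sqrt k$. Then $s_n/e_n\to s_0:=\sqrt p/\beta$ and, for $\beta<1/2$,
\begin{equation}\label{kar}
\begin{gathered}
\frac{v(h)}{e_n^2}\to\frac p{1-2\beta},\qquad\frac{\sigma_n}{e_n}\to\varsigma,\qquad\frac{c(h)}{j_n}\to\frac p{1-\beta},\\
\frac1{e_n^2j_n}\int_0^h\frac{\varphi^3}{\ell^2}d\Lambda\to\frac p{2-3\beta},\qquad
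\frac1{e_n^2j_n}\int_0^hc\,dv\to\frac{p^2}{(1-\beta)(2-3\beta)}.
\end{gathered}
\end{equation}
For $\beta\ge1/2$, restricting the integral to $\{\ell\le bk\}$ gives $\liminf v(h)/e_n^2\ge p\int_1^bz^{2\beta-2}dz$ for every $b>1$. Hence $v(h)/e_n^2\to\infty$. In both cases $w\to\sqrt{(1-2\beta)_+}/(1-\beta)$.

\medskip\noindent\emph{Step 2: the bias.} As $t\to\infty$, the ratio $\varrho_t(tz)/A_1(t)$ tends to $(z^{\tau_1/\gamma_1}-1)/(\gamma_1\tau_1)$ locally uniformly, and it is bounded by $C(1+\log z)$. Given $Z>t$, the rv $\log(Z/t)$ converges, with all its moments, to the exponential law of mean $\gamma$. Hence
\[
\E[\varrho_t(Z)\mid Z>t]\sim\frac{pA_1(t)}{\gamma_1(1-p\tau_1)}.
\]
By Rosenthal's inequality, the average of the $\varrho_u(Z_i)$ differs from its conditional mean by $O_*(\omega k^{-1/2})$. Also $\wh p-p_n$ and $u/h-1$ are $O_*(k^{-1/2})$. Using dominated convergence for $\chi$, we find that, off a negligible event and with deterministic bounds on the $o(1)$ terms,
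\[
\frac{\eta'}{A_1(h)}=\frac{1+o(1)}{\gamma_1(1-p\tau_1)},\qquad\frac\chi{A_1(h)}=\frac{1+o(1)}{\gamma_1(\kappa-\tau_1)}.
\]
Since
\[
\frac1{1-p\tau_1}-\frac\kappa{\kappa-\tau_1}=\frac{-\tau_1(1-\beta)}{(1-p\tau_1)(\kappa-\tau_1)},
\]
we get $\Delta=(a_0+o(1))\lambda_n$. Now \eqref{first} follows from \eqref{red} and \eqref{BE0}. In the same way, \eqref{edge} will follow once we show that
\begin{equation}\label{goal}
\sqrt k\,\{\PP(T_n^0\le x)-\Phi(x)\}\to(a_1+a_2x^2)\Phi'(x)\quad\text{uniformly in }x.
\end{equation}
Indeed, shifting $x$ by $a_0\lambda_n$ changes the correction term by $O(|\lambda_n|k^{-1/2})=o(|\lambda_n|)$.

\medskip\noindent\emph{Step 3: the case $\beta\ge1/2$.} Here $w\to0$, so \eqref{err2} and \eqref{err3} show that $B/\sigma_n$ is asymptotically standard normal. For any sequence $x=x_n$, the rv $\Upsilon:=(x\sigma_n-B)/s_n$ therefore satisfies $|\Upsilon|\to\infty$ in probability.

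By Lemma \ref{L3}(ii), the conditional error behind \eqref{err1} is at most $O_*(k^{-1/2})e^{-|\Upsilon|}+Ck^{-5/8}$. By the mean value theorem, the error behind \eqref{err2} is at most $O_*(k^{-1/2})e^{-|\Upsilon|}$. Both have expectation $o(k^{-1/2})$, by the Cauchy--Schwarz inequality.

In \eqref{err3}, the times with $\ell(t)>bk$ contribute at most $C(bk)^{-1/2}$. Over the remaining times, for fixed $b$, we have $\sigma_n^2-v(t)=O(s_n^2)$ by regular variation, and $\sup_t|B_{t-}-B|=O_\PP(s_n)$ by Doob's inequality. So $\inf_t|\Upsilon_t|\to\infty$ in probability, and these times contribute $o(k^{-1/2})$. Letting $b\to\infty$ proves \eqref{goal}.

From now on $\beta<1/2$ and \eqref{loc} holds. Then $e_n$, $s_n$ and $\sigma_n$ are of the same order.

\medskip\noindent\emph{Step 4: joint limit of the coefficients.} With probability tending to one, $\theta=u$ lies in the interval $\{t:|\ell(t)/k-1|\le k^{-1/4}\}$. Doob's inequality on this interval lets us replace $\theta$ by $h$ in each martingale below, within the stated remainder. In particular, $\log(k/\ell(u))=L(h)+\oP(k^{-1/2})$.

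We have $u/h-1=O_\PP(k^{-1/2})$ and $A_1(h)=O(k^{-1/2})$. So \eqref{SO} and \eqref{loc} give, up to $\oP(k^{-1/2})$,
\[
\log(u/h)=\gamma L(h),\qquad\Lambda(u)-\Lambda(h)=pL(h),\qquad\varphi(u)/\varphi(h)=1-\beta L(h).
\]
The identity $\ell(u)p(u)=kp_n-\int_h^u\ell\,d\Lambda$ then yields $p(u)/p_n=1+\oP(k^{-1/2})$.

Put $L_0:=-\int_0^h(\varphi/\ell)dM$ and $L_1(t):=-\int_0^t\ell^{-1}dM$. The martingale isometry, Lemma \ref{L2}(i) and \eqref{dL} give $\|\rho(t\wedge\theta)-1-L_1(t\wedge\theta)\|_2\le C/\ell(t)$. We obtain
\begin{align*}
B&=L_0+\oP(e_n),\\
\Pi&=L_1(h)-\beta L(h)+\oP(k^{-1/2}),\\
\Gamma_0&=\int_0^h(2L_1-L)\,dv+pe_n^2L(h)+\oP(e_nj_n),\\
\Gamma-\Gamma_0&=\int_0^h\frac\varphi\ell\Big(\frac\varphi\ell-2c\Big)dM+\oP(e_nj_n).
\end{align*}
For the third line, expand the integrand in $\Gamma_0=\int_0^\theta(\rho_-^2\ell/R-1)dv+v(\theta)-v(h)$. The error has expectation at most $C\int_0^{h'}\ell^{-1}dv=O(j_n^2)$. For the fourth, integration by parts gives $\Gamma-\Gamma_0=\int_0^\theta K(K-2I_-)dM$. In the first and fourth lines, the isometry and Lemma \ref{L2}(i) then allow $K$ and $I_-$ to be replaced by $\varphi/\ell$ and $c$.

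Thus, up to $\oP(1)$, the vector
\[
\big(B/e_n,\ \sqrt k\,\Pi,\ \Gamma_0/(e_nj_n),\ \Gamma/(e_nj_n)\big)
\]
is a sum of $n$ independent centred vectors. The summands are bounded by $Ck^{-1/2}$, by Lemma \ref{L1}(i) and \eqref{dL}, and the covariance matrix of the sum is bounded. It suffices to prove \eqref{goal} along subsequences on which this matrix converges. Along such a subsequence the vector has a centred Gaussian limit $(\wt B,\wt\Pi,\wt\Gamma_0,\wt\Gamma)$.

For $t\le h$ the isometry gives $\E[L_0L_1(t)]=c(t)$. Also $\E[L_0L(t)]=c(t)$, because the $i$th summand of $L_0$ has conditional mean $c(t)$ given $Z_i>t$. So \eqref{kar} yields $\E\wt B^2=p/(1-2\beta)$ and
\begin{equation}\label{cov}
\E[\wt B\wt\Pi]=p,\quad\E[\wt B\wt\Gamma_0]=\frac{3p^2}{2-3\beta},\quad
\E[\wt B\wt\Gamma]=\frac{3p^2-p}{2-3\beta}+\frac{2p^2}{(1-\beta)(2-3\beta)}.
\end{equation}

\medskip\noindent\emph{Step 5: expansion below the threshold.} Let $\vartheta:=\theta\wedge\inf\{t:\langle B\rangle_t\ge\sigma_n^2-s_n^2/2\}$. Since $\Gamma_0=O_*(s_n^2k^{-1/2})$, we have $\vartheta=u$ off a negligible event. Put
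\[
w_*:=(1-\langle B\rangle_\vartheta/\sigma_n^2)^{1/2}\ge w/\sqrt2,\qquad\Upsilon_*:=(x-B/\sigma_n)/w_*.
\]
We apply \eqref{ito} with $V=\langle B\rangle$. The second-order terms cancel, and $|\partial_y^ig|\le C_i\sigma_n^{-i}$. As $\int_0^\theta K^4R\,d\Lambda\le Cj_n^2\sigma_n^2$, we get
\[
\E\Phi(\Upsilon_*)=\Phi(x)-\frac16\E\int_0^\vartheta\partial_y^3g(\langle B\rangle_{t\wedge\vartheta},B_{t\wedge\vartheta})\,K^3R\,d\Lambda+O(1/k).
\]
The integral of $|K^3R\,\mathbf 1_{[0,\vartheta]}-\varphi^3\ell^{-2}\mathbf 1_{[0,h]}|$ against $d\Lambda$ is bounded by $Ce_n^2j_n$ and is $\oP(e_n^2j_n)$. So we may replace the first weight by the second, at a cost $o(k^{-1/2})$.

The function $\partial_y^3g$ solves the same heat equation as $g$. Applying \eqref{ito} to it, with the stopping time $t\wedge\vartheta$, gives, uniformly in $t$ and $x$,
\[
\E\,\partial_y^3g(\langle B\rangle_{t\wedge\vartheta},B_{t\wedge\vartheta})=-\sigma_n^{-3}\{\Phi'''(x)+O(k^{-1/2})\}.
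\]
By \eqref{kar} we conclude that, uniformly in $x$,
\begin{equation}\label{body}
\sqrt k\,\{\E\Phi(\Upsilon_*)-\Phi(x)\}\to\frac{p\,\Phi'''(x)}{6(2-3\beta)\varsigma^3}.
\end{equation}

\medskip\noindent\emph{Step 6: expansion above the threshold.} Rewrite \eqref{poly} as
\[
T_n^0=B/\sigma_n+w_*\{S+k^{-1/2}Q_*(S,S')\},\quad
w_*Q_*=\sqrt k\,\{(w-w_*)S+wSU_1-\tfrac12WU_2\}.
\]
Off a negligible event, $w-w_*=\Gamma_0/(\sigma_n^2(w+w_*))$. Hence the coefficients of $Q_*$ are $O_*(1)$, and by Step 4 they converge in law jointly with $B/\sigma_n$.

Let $(\wt S,\wt S')$ be centred Gaussian and independent of the limit in Step 4, with variances $1$ and $1-p$ and covariance $p-1$. Then $\wt W:=(\wt B+s_0\wt S)/\varsigma$ is standard normal. The limit of the polynomial $w_*Q_*$, evaluated at $(\wt S,\wt S')$, is
\[
\wt Q:=\frac{\wt S\,\wt U_1}\varsigma-\frac{\wt W\wt U_2}{2\varsigma^2},
\]
where
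\begin{align*}
\wt U_1&:=\frac{\wt\Gamma_0}{2s_0}+s_0\wt\Pi+\frac1\beta\Big(\frac{\gamma_1}\kappa\wt S-\wt S'\Big),\\
\wt U_2&:=\wt\Gamma+\frac{2ps_0}{1-\beta}\wt S+2s_0^2\wt\Pi+\frac{s_0}\beta\Big(\frac{2(1+\gamma_1)}\kappa\wt S-\wt S'\Big).
\end{align*}

We apply Lemma \ref{L3}(ii) conditionally on $\mathcal F_u$, at $y=\Upsilon_*$. We do so on the event where $u\ge h/2$ and the coefficients of $Q_*$ are at most $k^{1/40}$ in absolute value. Its complement is negligible, and on it the coefficients are bounded in $L^2$. The correction term is linear in them, and its remaining factors are bounded and Lipschitz in $\Upsilon_*$. By Skorokhod's representation and uniform integrability, its expectation converges uniformly in $x$.

To identify the limit, put $w_0:=s_0/\varsigma$ and $\wt\Upsilon:=(x-\wt B/\varsigma)/w_0$. Differentiating $\E\Phi(\wt\Upsilon)=\Phi(x)$ three times gives $\E\Phi'''(\wt\Upsilon)=w_0^3\Phi'''(x)$. Moreover, $\Phi'(\wt\Upsilon)/w_0$ is the conditional density of $\wt W$ at $x$, given the limit in Step 4. Adding \eqref{body}, we obtain
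\begin{equation}\label{lim}
\sqrt k\,\{\PP(T_n^0\le x)-\Phi(x)\}\to-\Phi'(x)\Big\{\frac{q_3(x^2-1)}{6\varsigma^3}+\E[\wt Q\mid\wt W=x]\Big\},
\end{equation}
with $q_3:=(3p^2-p)/\beta^3-p/(2-3\beta)$. Gaussian regression gives
\[
\E[\wt Q\mid\wt W=x]=\frac{q_0}\varsigma+\frac{q_1(x^2-1)-q_2x^2/2}{\varsigma^3},
\]
where, by \eqref{cov} and $1/\kappa=p/\beta$,
\begin{align*}
q_0&:=\E[\wt S\wt U_1]=\frac{p(1-\beta)}{\beta^2},\\
q_1&:=s_0\varsigma\,\E[\wt W\wt U_1]=\frac{3p^2}{2(2-3\beta)}+\frac{p^2}{\beta^2}+\frac{p^2(1-\beta)}{\beta^4},\\
q_2&:=\varsigma\,\E[\wt W\wt U_2]=\frac{3p^2-p}{2-3\beta}+\frac{2p^2}{1-\beta}\Big(\frac1{2-3\beta}+\frac1{\beta^2}\Big)+\frac{2p^2}{\beta^2}+\frac p{\beta^3}\Big(\frac{4p}\beta-1-p\Big).
\end{align*}
The second term of $q_2$ equals $2p^2(2-\beta)/(\beta^2(2-3\beta))$. Collecting terms, we find
\[
q_1+q_3/6-\varsigma^2q_0=\varsigma^3a_1\quad\text{and}\quad q_2/2-q_1-q_3/6=\varsigma^3a_2.
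\]
So \eqref{lim} is \eqref{goal}.\hfill$\Box$

\subsection{Proof of Corollary \ref{C1}}

If $\lambda_n\to0$, the leading part of $\PP(T_n\le x)-\Phi(x)$ is $\{k^{-1/2}(a_1+a_2x^2)-a_0\lambda_n\}\Phi'(x)$. It vanishes outside $\mathcal R$. In $\mathcal R$ we have $a_0>0$, and $p>\beta$ gives $\varsigma^3a_2>2pJ/3>0$. The functions $(a_1+a_2x^2)\Phi'(x)$ and $a_0\Phi'(x)$ are then linearly independent, which proves (i).

For (ii), $\wh p-p_n$ and $\wh\gamma_1-\gamma_1$ are $O_*(k^{-1/2})$, by the proof of Proposition \ref{P1}, and $a_1,a_2$ are continuous. Off a negligible event, the critical value is therefore within a deterministic $o(k^{-1/2})$ of $z-(a_1+a_2z^2)/\sqrt k$. It remains to apply \eqref{edge} with $\lambda_n=o(k^{-1/2})$.\hfill$\Box$

\section{\textbf{Appendix}}

\noindent The proposition below reduces $T_n$ to a quadratic polynomial in two sums over the tail. Its proof uses the three lemmas that follow it. The conventions made at the start of Section \ref{sec4} remain in force.

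\begin{proposition}\label{P1}
We have $T_n=T_n^0+\Delta+O_*(\eps^2+\eps\nu)$, and $|\Delta|\le C\nu$ off a negligible event.
\end{proposition}

\begin{proof}
We work off a negligible event. By Lemmas \ref{L2} and \ref{L3}, $\theta=u\ge h/2$, $d=kp_n(1+O_*(\eps))$ and $S,S'=O_*(1)$. The definitions give
\[
k\wh p=d+\sqrt d\,S',\qquad\wh\gamma_1=\gamma_1(1+\eta+\eta'),\qquad\eta:=\frac S{\sqrt d+S'}=O_*(\eps).
\]
Since $\omega$ is small, \eqref{varrho} implies $|\varrho_u(z)|\le2\omega(1+\Lambda(z)-\Lambda(u))$. Hence $|\eta'|\le C\omega/p_n\le C\eps\nu$. It also implies $|\chi|\le C\omega$. This proves the bound on $\Delta$.

Because $\varphi(u)=u\oF(u)(1+\chi)\gamma_1/\kappa$, we have
\[
\wh\varphi(u)=\frac{\rho(u)\varphi(u)}{1+\chi}\Big(1+\frac{\eta+\eta'}{\kappa-\gamma_1(\eta+\eta')}\Big),\qquad\rho(u)\varphi(u)=\kappa s_n\sqrt d\,(1+\Pi).
\]
Put $\Theta:=\wh\varphi(u)-\rho(u)\varphi(u)$ and $\eps':=\eps^2+\eps\nu$. Taylor's formula yields
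\begin{align}
\Theta/\sigma_n&=wS(1+U_1)+\Delta+O_*(\eps'),\label{Theta}\\
\frac{\wh\varphi(u)^2}{(1-\wh\gamma_1)^2k\wh p}&=s_n^2\Big(1+2\Pi+\frac{2(1+\gamma_1)S/\kappa-S'}{\sqrt{kp_n}}+O_*(\eps')\Big).\label{Vtail}
\end{align}

Integration by parts gives $\int_0^t\oF_n(x)dx+\rho(t)\varphi(t)=\mu+B_t$ for $t\le u$. Therefore
\[
\wh\mu-\mu=B+\Theta,\qquad\wh\varphi(t)=\rho(t)\varphi(t)+B-B_t+\Theta.
\]
At an uncensored time $t=Z_{i:n}$ we have $R-1=n-i$ and $\rho\varphi/(R-1)=K$. So the sum in $\wh V$ equals
\[
\int_0^u\Big(K+\frac{B-B_t+\Theta}{R-1}\Big)^2dN=v(h)+\Gamma+2I_\theta\Theta+\int_0^u\Big(\frac{B-B_t+\Theta}{R-1}\Big)^2dN.
\]
The last integral is at most $\sup_t(B-B_t+\Theta)^2\sum_{i\ge k}i^{-2}=O_*(\sigma_n^2/k)$. By Lemma \ref{L2} and \eqref{Theta}, $I_\theta\Theta=c(h)s_nS+O_*(\sigma_n^2\eps')$. Adding \eqref{Vtail}, we get $\wh V/\sigma_n^2=1+U_2+O_*(\eps')$, where $U_2=O_*(\eps)$. Thus
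\[
T_n=\{W+wSU_1+\Delta+O_*(\eps')\}\{1-U_2/2+O_*(\eps')\},
\]
and the result follows.
\end{proof}

Since $\oG$ is non-increasing, $d\Lambda\le-d\ell/\ell$. In particular,
\begin{equation}\label{dL}
\int_0^t\ell^{-b}d\Lambda\le\ell(t)^{-b}/b,\quad b>0.
\end{equation}

\begin{lemma}\label{L1}
Let $t\le h'$.

(i) $\varphi(t)/\ell(t)+c(t)\le Cj_n$.

(ii) $\sigma_n^2-v(t)\ge s_n^2/2$ and $\sigma_n^2-v(t)\ge C^{-1}\varphi(t)^2/\ell(t)$.

(iii) If $\ell(t)\le4k/3$, then $h/2\le t\le2h$ and, with $y:=|\ell(t)/k-1|$,
\begin{gather*}
|t/h-1|+|\varphi(t)/\varphi(h)-1|\le C(y+\omega),\qquad|p(t)/p_n-1|\le Cy/p_n,\\
|v(t)-v(h)|\le Ckj_n^2y,\qquad|c(t)-c(h)|\le Cj_ny.
\end{gather*}
\end{lemma}

\begin{proof}
Let $r:=\varphi/\oF$. The function $t+r(t)$ is non-decreasing, with differential $r\,d\Lambda$. By Karamata's theorem and continuity, $t+r(t)\le Cr(t)$ on $[0,\infty)$. As $\varphi/\ell=r/(n\oG)$, both terms in (i) are at most
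\[
\frac{h'+r(h')}{n\oG(h')}\le C\frac{\varphi(h')}{\ell(h')}\le Cj_n.
\]

For (ii), first note that $v(h')-v(h)\le\varphi(h)^2(1/\ell(h')-1/k)\le s_n^2/2$. Next choose $t'$ with $\Lambda(t')=\Lambda(t)+1$. Since $r(t)\le Cr(t')$, we have $\varphi(t)\le C\varphi(t')$. If $t'\le h$, then $\sigma_n^2-v(t)\ge v(t')-v(t)\ge\varphi(t')^2/\ell(t)$. If $t'>h$, then $s_n^2\ge\varphi(t')^2/k$, and $k\le3\ell(t)/2$.

For (iii), both $\oF(h/2)/\oF(h)$ and $\oF(h)/\oF(2h)$ are at least $2e^{-\omega}>3/2$. Hence $\ell(h/2)>3k/2$ and $\ell(2h)<2k/3$, which locates $t$. Then
\[
|\log(t/h)|\le|\Lambda(t)-\Lambda(h)|+\omega\le|\log(\ell(t)/k)|+\omega,
\]
and $|\varphi(t)-\varphi(h)|\le|t-h|\oF(h/2)\le C|t/h-1|\varphi(h)$. The bound on $p(t)$ follows from $|\ell(t)p(t)-kp_n|\le|\ell(t)-k|$. The last two bounds follow from $d\Lambda\le-d\ell/\ell$.
\end{proof}

\begin{lemma}\label{L2}
(i) For $q\ge2$ and $t\le h'$,
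\[
\|\zeta(t)\|_q\le C\ell(t)^{-1/2},\qquad\Big\|\sup_{s\le\theta}|I_s-c(s)|\Big\|_q\le Cj_nk^{-1/2}.
\]

(ii) Off a negligible event, $\theta=u\in[h/2,2h]$ and $k/\ell(u)=1+L(u)$. Each of $u/h$, $\rho(u)$ and $\varphi(u)/\varphi(h)$ is $1+O_*(k^{-1/2})$. Moreover,
\begin{gather*}
p(u)/p_n=1+O_*(\eps),\qquad\Pi=O_*(\eps),\\
v(\theta)-v(h)=O_*(\sqrt k\,j_n^2),\qquad I_\theta-c(h)=O_*(j_nk^{-1/2}).
\end{gather*}

(iii) $\sup_t|B_t|=O_*(\sigma_n)$, and both $\Gamma_0$ and $\Gamma$ are $O_*(\sigma_nj_n)$.
\end{lemma}

\begin{proof}
We use the Burkholder--Rosenthal inequality in the following form. If $\Psi$ is predictable and $|\Psi|\le f$ on $(0,\theta]$ for a deterministic $f$, then
\begin{equation}\label{BR}
\Big\|\sup_{t\le\theta}\Big|\int_0^t\Psi\,dM\Big|\Big\|_q\le C_q\Big\{\Big(\int_0^{h'}f^2\ell\,d\Lambda\Big)^{1/2}+\sup_{[0,h']}f\Big\}.
\end{equation}

(i) The rv $R(t+)$ is binomial with mean $\ell(t)\ge1$, so the inequalities of Doob and Rosenthal bound the part of $\zeta$ due to $L$. The quadratic variation of $\rho$ on $[0,t\wedge\theta]$ is at most $C\sum_{i\ge3\ell(t)/4}i^{-2}\le C/\ell(t)$, so the Burkholder--Davis--Gundy inequality bounds the other part. Next, for $s\le\theta$,
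\[
I_s-c(s)=\int_0^s\Big(\frac{\varphi\rho_-}{R-1}-\frac\varphi\ell\Big)d\Lambda+\int_0^s\frac K{R-1}\,dM.
\]
The first term is bounded by $C(\zeta(h')+1/k)c(h')$. For the second, use \eqref{BR} with $f=Cj_n/\ell$, together with \eqref{dL}.

(ii) By (i), the event $\{\zeta(h')\ge1/4\}$ is negligible. Off it, $\theta=u\wedge h'$. If $h'\le u$, we would have $k\le R(h'+)<\frac54\cdot\frac23k$, which is false. So $\theta=u$, and $R(u+)=k$ gives $k/\ell(u)=1+L(u)$ with $|L(u)|\le\zeta(h')$. The remaining assertions follow from (i) and Lemma \ref{L1}(iii).

(iii) Inequality \eqref{BR} with $f=C\varphi/\ell$ gives $\sup_t|B_t|=O_*(\sigma_n)$. With $f=Cj_n\varphi/\ell$ it gives $\int_0^\theta K^2dM=O_*(\sigma_nj_n)$. By Minkowski's inequality, (i) and Lemma \ref{L1},
\[
\|\langle B\rangle_\theta-v(\theta)\|_q\le C\int_0^{h'}\varphi^2\ell^{-3/2}d\Lambda\le C\sigma_nc(h')\le C\sigma_nj_n.
\]
With (ii) this bounds $\Gamma_0$. The last term of $\Gamma$ is bounded by $4I_\theta\sup_t|B_t|=O_*(\sigma_nj_n)$.
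\end{proof}

In the last lemma the threshold is a fixed $t$ with $\oH(t)>0$. The sums $S,S'$ are formed as in \eqref{S}, with $t$ in place of $u$, from $k$ independent pairs distributed as $(Z,\delta)$ given $Z>t$. We write $\xi:=\Lambda(Z)-\Lambda(t)-\delta$ under this law. For a real polynomial $Q$ of degree at most two in two variables, $\|Q\|$ denotes its largest absolute coefficient.

\begin{lemma}\label{L3}
(i) If $d=kp(t)\ge1$, then $\E S=0$, $\E S^2=1$, $\|S\|_q+\|S'\|_q\le C_q$ and, with an absolute constant $C$,
\[
\sup_y|\PP(S+Q(S,S')\le y)-\Phi(y)|\le C(d^{-1/2}+\|Q\|).
\]

(ii) Assume \eqref{RVG}. As $t\to\infty$, we have $p(t)\to p$, $\E[SS']\to p-1$, $\E S'^2\to1-p$ and $m_3:=\E\xi^3/p(t)^{3/2}\to(3p^2-p)/p^{3/2}$. Uniformly in $y$, in all large $t$ and in $\|Q\|\le k^{1/40}$,
\begin{align*}
&\PP\big(S+k^{-1/2}Q(S,S')\le y\big)\\
&\qquad=\Phi(y)-\frac1{\sqrt k}\Big\{\frac{m_3}6\Phi'''(y)+\Phi'(y)\,\E[Q(\mathcal S,\mathcal S')\mid\mathcal S=y]\Big\}+O(k^{-5/8}),
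\end{align*}
where $(\mathcal S,\mathcal S')$ is centred Gaussian with the covariance matrix of $(S,S')$.
\end{lemma}

\begin{proof}
Given $Z>t$, the rv $\mathcal E:=\Lambda(X)-\Lambda(t)$ is standard exponential and independent of $\mathcal E':=\Lambda(Y)-\Lambda(t)$. Almost surely, $\delta=\mathbf 1\{\mathcal E\le\mathcal E'\}$ and $\xi=\mathcal E\wedge\mathcal E'-\delta$. Conditioning on $\mathcal E'$ and integrating gives $\E\xi=0$, $\E\xi^2=p(t)$ and $\E|\xi|^q\le C_qp(t)$ for $q\ge1$.

(i) Let $g_i,g_i'$ be the summands of $S,S'$, and put $b_i:=|g_i|+|g_i'|$. Then $\sum_i\E b_i^q\le C_qd^{1-q/2}$ for $q\ge2$, and Rosenthal's inequality gives the moment bounds.

We use Theorem 2.1 of \cite{CS07}. If $D$ is a function of the $k$ pairs and each $D_i$ is a function of all pairs but the $i$th, it gives
\[
\sup_y|\PP(S+D\le y)-\Phi(y)|\le6.1\sum_i\E|g_i|^3+\E|SD|+\sum_i\E|g_i(D-D_i)|.
\]
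Take $D=Q(S,S')$ and $D_i=Q(S-g_i,S'-g_i')$. Then
\[
|D-D_i|\le C\|Q\|\,b_i\,(1+b_i+|S-g_i|+|S'-g_i'|).
\]
By independence and the moment bounds, the last two terms in their inequality are at most $C\|Q\|$. This proves (i).

(ii) As $t\to\infty$, $\mathcal E'$ tends in law to an exponential rv of mean $\gamma_2/\gamma_1$, or to $\infty$ if $\gamma_2=\infty$. So $(\mathcal E\wedge\mathcal E',\delta)$ converges, with all its moments, to an independent pair made of an exponential rv and a Bernoulli rv, both of mean $p$. This gives the four limits.

Let $f$ be the characteristic function of $\xi/\sqrt{p(t)}$. There is a $c_0>0$ such that, for all large $t$,
\begin{equation}\label{cramer}
|f(s)|\le\exp\{-c_0\min(s^2,1)\},\quad s\in\mathbb R.
\end{equation}
Near zero this follows from the bounded third moment. On compact sets away from zero it holds because the limit law of $\xi$ has a density. For large $|s|$, note that on $\{\delta=1\}$ the rv $\mathcal E$ has the sub-density $e^{-z}\PP(\mathcal E'\ge z)$, which is non-increasing and at most one. Hence $|\E e^{is\xi}|\le1-p(t)+2/|s|$.

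Without its remainder, the proposed expansion has a bounded derivative and the Fourier--Stieltjes transform
\[
\psi(s):=e^{-s^2/2}\Big(1+\frac{(is)^3m_3}{6\sqrt k}\Big)+\frac{is}{\sqrt k}\E\big[Q(\mathcal S,\mathcal S')e^{is\mathcal S}\big].
\]
Let $\psi_k$ be the characteristic function of $S+k^{-1/2}Q(S,S')$. By Esseen's smoothing inequality, it suffices to show that
\begin{equation}\label{esseen}
\int_{|s|\le k^{5/8}}|\psi_k(s)-\psi(s)|\,\frac{ds}{|s|}=O(k^{-5/8}).
\end{equation}

For $|s|\le k^{1/16}$, expand $\exp(isQ/\sqrt k)$ to first order and $\log f(s/\sqrt k)$ to third order. In $\E[Q(S,S')e^{isS}]$, replace the summands one at a time by Gaussian vectors with the same covariance. By Taylor's formula this costs at most $C\|Q\|(1+|s|)^3k^{-1/2}$. Altogether,
\[
|\psi_k(s)-\psi(s)|\le Ck^{-1}\{s^4+\|Q\|\,|s|(1+|s|)^3+\|Q\|^2s^2\},
\]
which contributes $O(k^{-29/40})$ to \eqref{esseen}.

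For $k^{1/16}<|s|\le k^{5/8}$, the function $\psi$ is smaller than every power of $1/k$. For $\psi_k$ we use a splitting device familiar from $U$-statistics \citep[see, e.g.,][]{BGZ86}. Let $b:=\lceil k^{21/20}/\min(s^2,k)\rceil\le k$. Write $Q(S,S')=Q_0+Q_1$, where $Q_0$ is obtained by deleting the first $b$ summands from $S$ and $S'$. Then $\E Q_1^2\le C\|Q\|^2b/k$, so
\[
\psi_k(s)=\E\big[e^{is(S+Q_0/\sqrt k)}(1+isQ_1/\sqrt k)\big]+O\big(k^{-9/10}\max(1,s^2/k)\big).
\]
The rv $Q_1$ is a sum of $O(b^2)$ terms with first absolute moment $O(\|Q\|)$, each involving at most two of the first $b$ pairs. By independence and \eqref{cramer}, the expectation is
\[
O\big(k^3|f(s/\sqrt k)|^{b-2}\big)=O\big(k^3\exp(-c_0k^{1/20})\big).
\]
The remainder contributes $O(k^{-13/20})$ to \eqref{esseen}, which completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Beirlant et al.(2019)]{BWW19} Beirlant, J., Worms, J., Worms, R. (2019). Estimation of the extreme value index in a censorship framework: asymptotic and finite sample behavior. \emph{J. Statist. Plann. Inference} 202, 31--56.

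\bibitem[Bickel et al.(1986)]{BGZ86} Bickel, P.J., G\"otze, F., van Zwet, W.R. (1986). The Edgeworth expansion for $U$-statistics of degree two. \emph{Ann. Statist.} 14, 1463--1484.

\bibitem[Bladt and Rodionov(2023)]{BR23} Bladt, M., Rodionov, I. (2023). Censored extreme value estimation. arXiv:2312.10499.

\bibitem[Bolthausen(1982)]{B82} Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. \emph{Ann. Probab.} 10, 672--688.

\bibitem[Brahimi et al.(2012)]{BMNY12} Brahimi, B., Meraghni, D., Necir, A., Yahia, D. (2012). A bias-reduced estimator for the mean of a heavy-tailed distribution with an infinite second moment. arXiv:1201.1578.

\bibitem[Chen and Lo(1996)]{CL96} Chen, K., Lo, S.-H. (1996). On bootstrap accuracy with censored data. \emph{Ann. Statist.} 24, 569--595.

\bibitem[Chen and Shao(2007)]{CS07} Chen, L.H.Y., Shao, Q.-M. (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. \emph{Bernoulli} 13, 581--599.

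\bibitem[Cheng and Peng(2001)]{CP01} Cheng, S., Peng, L. (2001). Confidence intervals for the tail index. \emph{Bernoulli} 7, 751--760.

\bibitem[de Haan and Ferreira(2006)]{dHF06} de Haan, L., Ferreira, A. (2006). \emph{Extreme Value Theory: An Introduction.} Springer, New York.

\bibitem[Einmahl et al.(2008)]{EFG08} Einmahl, J.H.J., Fils-Villetard, A., Guillou, A. (2008). Statistics of extremes under random censoring. \emph{Bernoulli} 14, 207--227.

\bibitem[Gill(1983)]{G83} Gill, R.D. (1983). Large sample behaviour of the product-limit estimator on the whole line. \emph{Ann. Statist.} 11, 49--58.

\bibitem[Gribkova and Helmers(2011)]{GH11} Gribkova, N.V., Helmers, R. (2011). Second order approximations for slightly trimmed sums. arXiv:1104.3347.

\bibitem[Haeusler and Segers(2007)]{HS07} Haeusler, E., Segers, J. (2007). Assessing confidence intervals for the tail index by Edgeworth expansions for the Hill estimator. \emph{Bernoulli} 13, 175--194.

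\bibitem[Hall(1983)]{H83} Hall, P. (1983). Inverting an Edgeworth expansion. \emph{Ann. Statist.} 11, 569--576.

\bibitem[Kaplan and Meier(1958)]{KM58} Kaplan, E.L., Meier, P. (1958). Nonparametric estimation from incomplete observations. \emph{J. Amer. Statist. Assoc.} 53, 457--481.

\bibitem[Mykland(1993)]{M93} Mykland, P.A. (1993). Asymptotic expansions for martingales. \emph{Ann. Probab.} 21, 800--818.

\bibitem[Necir et al.(2026)]{NGM26} Necir, A., Guesmia, N.E., Meraghni, D. (2026). Weighted and truncated tail index estimation under random censoring: a unified full-range framework. arXiv:2605.13650.

\bibitem[Peng(2001)]{P01} Peng, L. (2001). Estimating the mean of a heavy tailed distribution. \emph{Statist. Probab. Lett.} 52, 255--264.

\bibitem[Peng(2004)]{P04} Peng, L. (2004). Empirical-likelihood-based confidence interval for the mean with a heavy-tailed distribution. \emph{Ann. Statist.} 32, 1192--1214.

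\bibitem[Soltane et al.(2015)]{SMN15} Soltane, L., Meraghni, D., Necir, A. (2015). Estimating the mean of a heavy-tailed distribution under random censoring. arXiv:1507.03178.

\bibitem[Stute(1995)]{S95} Stute, W. (1995). The central limit theorem under random censorship. \emph{Ann. Statist.} 23, 422--439.

\end{thebibliography}
\end{document}
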